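\documentclass[11pt]{article}

\usepackage{amsfonts,latexsym,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf A sampling proof that Gaussian polytopes\\ are far from the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $G_m$ be the absolute convex hull of $m=n^3$ independent standard Gaussian vectors in $\R^n$.
A short proof is given that, for large $n$, its Banach--Mazur distance to the cross-polytope satisfies
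$$ \Pp\left\{\BM(G_m,B_1^n)\gr cn^{5/8}(\ln n)^{-1/8}\right\}\gr1-e^{-n/3}, $$
where $c>0$ is absolute.
This contains a theorem of Hmadi.
Each vector of a basis inscribed in $G_m$ is replaced by a random average of vertices.
One union bound gives a determinant inequality for all such averages, and a second moment computation carries it back to the basis.
A refinement of the same computation shows that, for $m=n^3$, the distance is of exact order $n^{2/3}(\ln n)^{-1/6}$ with high probability.
\end{abstract}

\section{Introduction}

Gluskin~\cite{Gluskin81} used random polytopes to produce two $n$ dimensional normed spaces at Banach--Mazur distance of order $n$.
When one of the spaces is required to be $\ell_1^n$ or $\ell_\infty^n$, the largest possible distance is smaller, and the problem of finding it goes back to Gr\"unbaum~\cite{Grunbaum60} and Pe\l czy\'nski~\cite{Pelczynski84}.

Write $B_p^n$ for the unit ball of $\ell_p^n$.
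For origin symmetric convex bodies $K_1,K_2\subset\R^n$ put
$$ \BM(K_1,K_2)=\inf\{\rho\gr1:TK_2\subset K_1\subset\rho TK_2\ \hbox{for some }T\in GL_n\}, $$
and let $R_\infty(n)=\sup_K\BM(K,B_\infty^n)$.
Passing to polar bodies shows that the cube may be replaced here by the cross-polytope $B_1^n$.

Upper bounds for $R_\infty(n)$ were found by Bourgain and Szarek~\cite{BourgainSzarek88}, Szarek and Talagrand~\cite{SzarekTalagrand89} and Giannopoulos~\cite{Giannopoulos95}.
Friedland, Naor and Youssef~\cite{FNY26} recently proved that $R_\infty(n)\ls Cn^{2/3}$.

The lower bounds come from random polytopes.
Szarek's estimate $c\sqrt n\ln n$~\cite{Szarek90} was followed, up to logarithms, by the exponents $5/9$ of Tikhomirov~\cite{Tikhomirov19} and $4/7$ of Friedland~\cite{Friedland47}.
Hmadi~\cite{Hmadi26} and Friedland~\cite{Friedland58} independently reached $5/8$.
By a considerably longer variational argument, Friedland~\cite{Friedland23} then obtained $R_\infty(n)\gr cn^{2/3}(\ln n)^{-5/6}$.

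Let $g_1,\ldots,g_m$ be the columns of an $n\times m$ standard Gaussian matrix $\Gamma$, and let $G_m=\conv\{\pm g_1,\ldots,\pm g_m\}$.
Hmadi's theorem~\cite[Theorem~1.1]{Hmadi26} states that, for $m=n^3$ and large $n$, one has $\BM(G_m,B_1^n)\gr cn^{5/8}(\ln n)^{-5/8}$ with probability at least $1-2/n$.
The main purpose of this paper is to give a simpler proof of that theorem, in the following slightly stronger form.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and $m=n^3$,
$$ \Pp\left\{\BM(G_m,B_1^n)\gr cn^{5/8}(\ln n)^{-1/8}\right\}\gr1-e^{-n/3}. $$
In particular $R_\infty(n)\gr cn^{5/8}(\ln n)^{-1/8}$.
\end{theorem}

One step of the proof is a crude use of Hadamard's inequality.
Treating that step more carefully gives the exact order of the distance.
This refinement is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
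There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and $m=n^3$,
$$ \Pp\left\{cn^{2/3}(\ln n)^{-1/6}\ls\BM(G_m,B_1^n)\ls Cn^{2/3}(\ln n)^{-1/6}\right\}\gr1-\frac2n. $$
In particular $R_\infty(n)\gr cn^{2/3}(\ln n)^{-1/6}$.
\end{theorem}

\medskip
\noindent\textbf{Relation to earlier proofs.}
The proof in~\cite{Hmadi26} discretizes the operators, splits their coefficients into large and small parts, and estimates Gaussian measures by means of suppression, quotients and L\"owner ellipsoids.
The closest earlier work, and apparently the simplest, is the revised version of~\cite{Friedland58}, which obtains the order $n^{5/8}(\ln n)^{-1/8}$ for $m$ proportional to $n$.
It reduces the problem to a lower bound for $\sum_i|f_i|$, where $(f_i)$ is dual to a basis inscribed in $G_m$.
That reduction is used here as well, as is the idea of singling out the $r$ shortest dual vectors.
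Friedland goes on to split the coefficients into a grid part and a remainder, describe the extreme points of the set of remainders, prove a compression lemma for Gaussian clouds by greedy selection, apply it conditionally to two clouds in every quotient of a finite family, and finish with a trace identity.
None of these steps occurs below.
They are replaced by one union bound and the expansion of a square.

The union bound is a simple form of Hmadi's exterior product estimate~\cite[Lemma~3.1 and Proposition~3.2]{Hmadi26}, and is proved in full; tails of order $e^{-cr^2}$ already play this role in~\cite{Szarek90,Tikhomirov19}.
The sampling is Maurey's empirical method~\cite{Pisier81}, which serves in~\cite{Friedland47,Hmadi26} to estimate the measure of a projected polytope.
Passing to an inscribed basis with a sparse representation is also the strategy of~\cite{Friedland23}, where that basis is found by minimizing a penalized functional.
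Averaging a determinant over independent samples is a familiar device, see for instance~\cite{Nikolov15}, and the expansion used is Hoeffding's orthogonal decomposition~\cite{Hoeffding48}; compare its use for random determinants in~\cite{BCG22}.
The new point is to sample the inscribed basis itself, with sample sizes proportional to $|f_i|$, and to compare volumes before and after sampling.

\medskip
The argument runs as follows.
Let $x_1,\ldots,x_n\in G_m$ be a basis and put $S=\sum_i|f_i|$.
Deleting the $r$ vectors with the shortest duals divides the volume spanned by the basis by at least $(n/S)^r$.
On the other hand, for vectors which are averages of about $N\approx r^2/\ln n$ vertices in total, deleting $r$ of them divides the volume by at most $(2\sqrt r)^r$.
Sampling transfers the second statement to the $x_i$, at the price of a factor $\exp(2nS^2/N)$.
Therefore $S^2\gr c\min\{n^2/r,\,rN/n\}$, and the two terms agree when $r\approx n^{3/4}(\ln n)^{1/4}$.

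\medskip
\noindent\textbf{Organization of the paper.}
The reduction to dual bases is in Section~2, the union bound in Section~3 and the sampling argument in Section~4.
Theorem~\ref{thm:main} follows in Section~5.
Section~6 proves Theorem~\ref{thm:sharp}.

\section{Notation and reduction to dual bases}

From now on $m=n^3$ and $n$ is large.
The letters $c,C$ stand for positive absolute constants, and $\approx$ for equivalence up to such constants.
The Euclidean norm is $|\cdot|$, and complements of index sets are taken in $[n]=\{1,\ldots,n\}$.
For vectors $x_1,\ldots,x_n$ and $I\subset[n]$ write $x_I=\bigwedge_{i\in I}x_i$, with $x_\emptyset=1$.
Exterior powers carry their usual Euclidean norm, so that $\|x_I\|$ is the volume of the parallelepiped spanned by $(x_i)_{i\in I}$ and
\begin{equation}\label{eq:height} \|x_I\wedge z\|=\|x_I\|\,\dist(z,\spn\{x_i:i\in I\})\ls\|x_I\|\,|z|.\end{equation}
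If $x_1,\ldots,x_n$ is a basis of $\R^n$, its dual basis is always denoted by $f_1,\ldots,f_n$, and
$$ S=S(x_1,\ldots,x_n):=\sum_{i=1}^n|f_i|. $$

Three textbook facts will be used; see~\cite{AGM15}.
The unit sphere of $\R^n$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^n$ points.
A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u>0$ with probability at most $e^{-u^2/(2\lambda^2)}$.
Finally, since $\E e^{\chi_d^2/4}=2^{d/2}$, Markov's inequality gives
\begin{equation}\label{eq:chi} \Pp\{\chi_d^2>4u\}\ls e^{-u/2}\qquad(u\gr d).\end{equation}

The following reduction is Friedland's~\cite[Lemmas~2.1 and~2.2]{Friedland58}.

\begin{lemma}\label{lem:reduction}
With probability at least $1-me^{-n/2}-2\cdot9^ne^{-m/200}$ one has $\max_j|g_j|^2\ls4n$ and
$$ \BM(G_m,B_1^n)\gr\frac13\inf S(x_1,\ldots,x_n), $$
where the infimum is over all bases contained in $G_m$.
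\end{lemma}

\begin{proof}
By~\eqref{eq:chi} the first assertion fails with probability at most $me^{-n/2}$.
Consider the seminorm $\varphi(f)=\frac1m\sum_j|\langle f,g_j\rangle|$.
For a fixed unit vector $f$ it has mean $\sqrt{2/\pi}$ and is an $m^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\langle f,g_j\rangle)_{j\ls m}$.
Hence $0.69\ls\varphi\ls0.9$ on a $1/4$-net of the sphere, except with probability at most $2\cdot9^ne^{-m/200}$.
On the whole sphere this gives $\varphi\ls\frac43\cdot0.9=1.2$, and then $\varphi\gr0.69-0.3>1/3$.

Suppose that $TB_1^n\subset G_m\subset\rho TB_1^n$.
The columns of $T$ form a basis contained in $G_m$, and $\sum_i|\langle f_i,g_j\rangle|=\|T^{-1}g_j\|_1\ls\rho$ for every $j$.
Averaging over $j$ gives $\rho\gr\sum_i\varphi(f_i)\gr S/3$.
\end{proof}

\section{Exterior products of short averages}

Fix an integer $1\ls r\ls n/2$ and put
\begin{equation}\label{eq:N} N:=\left\lfloor\frac{r^2}{8\ln(4m)}\right\rfloor.\end{equation}
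It is assumed that $N\gr n$; this will hold for both values of $r$ used later.
Call $(y_1,\ldots,y_n)$ \emph{admissible} if each $y_i$ is the average of $s_i\gr1$ of the vectors $\pm g_j$, repetitions being allowed, and $s_1+\cdots+s_n\ls2N$.

\begin{proposition}\label{prop:wedge}
With probability at least $1-ne^{-r^2/4}$, every admissible $(y_1,\ldots,y_n)$ satisfies
\begin{equation}\label{eq:wedge} \|y_{[n]}\|^2\ls(4h)^h\|y_{J^c}\|^2\qquad\hbox{for all }J\subset[n]\hbox{ with }h:=|J|\gr r.\end{equation}
\end{proposition}

\begin{proof}
Write $y_i=\Gamma b_i$, where $b_i$ is the corresponding average of signed coordinate vectors of $\R^m$.
The numbers $s_i$ are determined by their partial sums, which form a subset of $[2N]$.
Thus $(b_1,\ldots,b_n)$ ranges over a deterministic set with at most $2^{2N}(2m)^{2N}\ls e^{r^2/4}$ elements.
This set is invariant under permutations, so only $J=\{n-h+1,\ldots,n\}$ has to be considered.
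It suffices to show that, for fixed $(b_i)$ and $h$, the inequality fails with probability at most $e^{-h^2/2}$.

If the $b_i$ are linearly dependent then $y_{[n]}=0$.
Otherwise let $w_1,\ldots,w_n$ be their Gram--Schmidt orthonormalization.
The vectors $\Gamma w_i$ are independent standard Gaussian vectors in $\R^n$ and, since $|b_i|\ls1$,
$$ \dist(y_i,\spn\{y_l:l<i\})\ls d_i:=\dist(\Gamma w_i,\spn\{\Gamma w_l:l<i\}). $$
The variables $d_i^2$ are independent, with laws $\chi^2_{n-i+1}$.
Hence $\sum_{i\in J}d_i^2$ has law $\chi^2_{h(h+1)/2}$, and by~\eqref{eq:chi} it is at most $4h^2$ with probability at least $1-e^{-h^2/2}$.
In that case $\prod_{i\in J}d_i^2\ls(4h)^h$ by the arithmetic--geometric mean inequality, and~\eqref{eq:height} gives~\eqref{eq:wedge}.
\end{proof}

\section{Sampling and the second moment estimate}

In this section $\Gamma$ is fixed, and expectations refer to auxiliary randomness only.
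The first step is to bound the effect of independent centered errors on a volume.

\begin{lemma}\label{lem:moment}
Let $x_1,\ldots,x_n$ be a basis of $\R^n$ and let $y_i=x_i+\xi_i$, where the $\xi_i$ are independent bounded random vectors with mean zero.
Then, for every $J\subset[n]$,
$$ \E\|y_{J^c}\|^2\ls\|x_{[n]}\|^2\,\prod_{i\in J}|f_i|^2\,\exp\left(\sum_{i=1}^n|f_i|^2\,\E|\xi_i|^2\right). $$
\end{lemma}

\begin{proof}
Expand $y_{J^c}=\sum_{I\subset J^c}\pm\,x_{(I\cup J)^c}\wedge\xi_I$.
The inner product of two different terms is linear in some $\xi_i$, and so has mean zero.
Therefore
\begin{equation}\label{eq:orthogonal} \E\|y_{J^c}\|^2=\sum_{I\subset J^c}\E\|x_{(I\cup J)^c}\wedge\xi_I\|^2.\end{equation}
The distance from $x_i$ to the span of the other basis vectors is $1/|f_i|$.
Restoring the missing $x_i$ one at a time and using~\eqref{eq:height} gives
\begin{equation}\label{eq:hadamard} \|x_{(I\cup J)^c}\wedge\xi_I\|\ls\|x_{(I\cup J)^c}\|\prod_{i\in I}|\xi_i|\ls\|x_{[n]}\|\prod_{i\in J}|f_i|\prod_{i\in I}|f_i|\,|\xi_i|.\end{equation}
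Hence the sum in~\eqref{eq:orthogonal} is at most $\|x_{[n]}\|^2\prod_{i\in J}|f_i|^2\prod_{i\notin J}(1+|f_i|^2\E|\xi_i|^2)$, and $1+t\ls e^t$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:dual}
Suppose that $\max_j|g_j|^2\ls4n$ and that~\eqref{eq:wedge} holds for every admissible tuple.
Then every basis $x_1,\ldots,x_n$ contained in $G_m$ satisfies
$$ S^2\gr\min\left\{\frac{n^2}{12r},\frac{rN}{4n}\right\}. $$
\end{proposition}

\begin{proof}
Put $s_i=\lceil N|f_i|/S\rceil$.
Then
\begin{equation}\label{eq:sizes} \sum_{i=1}^ns_i\ls N+n\ls2N,\qquad\sum_{i=1}^n\frac{|f_i|^2}{s_i}\ls\frac{S^2}N.\end{equation}
Since $x_i\in G_m$, it is the mean of a random vector $Z_i$ with values in $\{\pm g_1,\ldots,\pm g_m\}$.
Independently for each $i$, let $y_i$ be the average of $s_i$ independent copies of $Z_i$.
Every outcome $(y_1,\ldots,y_n)$ is admissible, and $\xi_i=y_i-x_i$ has mean zero and satisfies $\E|\xi_i|^2\ls4n/s_i$.

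Let $J$ index the $r$ smallest of the numbers $|f_i|$.
Their mean is at most $S/n$, so their product is at most $(S/n)^r$.
By multilinearity and independence, $\E y_{[n]}=x_{[n]}$.
Jensen's inequality, \eqref{eq:wedge} and Lemma~\ref{lem:moment} now give
$$ \|x_{[n]}\|^2\ls\E\|y_{[n]}\|^2\ls(4r)^r\,\E\|y_{J^c}\|^2\ls\|x_{[n]}\|^2\left(\frac{4rS^2}{n^2}\right)^r\exp\left(\frac{4nS^2}N\right). $$
If $S^2$ were smaller than the stated minimum, it would follow that $1\ls(e/3)^r$, which is false.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\ln n$ and $r=\lceil n^{3/4}L^{1/4}\rceil$.
By~\eqref{eq:N}, $N\approx n^{3/2}L^{-1/2}$, so $r\ls n/2$ and $N\gr n$ for large $n$.
The conclusions of Lemma~\ref{lem:reduction} and Proposition~\ref{prop:wedge} hold together outside an event of probability at most
\begin{equation}\label{eq:failure} me^{-n/2}+2\cdot9^ne^{-m/200}+ne^{-r^2/4}\ls e^{-n/3}.\end{equation}
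Both $n^2/r$ and $rN/n$ are of order $n^{5/4}L^{-1/4}$.
By Proposition~\ref{prop:dual}, every basis in $G_m$ then has $S\gr cn^{5/8}L^{-1/8}$, and Lemma~\ref{lem:reduction} turns this into the required bound for the distance.
Any one such realization of $G_m$ gives the bound for $R_\infty(n)$.
\end{proof}

\section{The exact order of the distance}

In~\eqref{eq:hadamard} each error $\xi_i$ is charged its full length, although only its component orthogonal to the other factors contributes.
The next proposition avoids this loss by comparing the terms of~\eqref{eq:orthogonal} with an extremal determinant.
As a result $rN/n$ is replaced by $N$.

\begin{proposition}\label{prop:sharp}
Let $r$ and $N$ be as in Section~3, and suppose that~\eqref{eq:wedge} holds for every admissible tuple.
Then every basis $x_1,\ldots,x_n$ contained in $G_m$ satisfies
$$ S^2\gr\min\left\{\frac{n^2}{400r},\frac N{800}\right\}. $$
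\end{proposition}

\begin{proof}
Assume that $S^2$ is smaller than this minimum.
Put $\theta_i=f_i/|f_i|$ and $W(V)=\|x_{[n]}\|^2\prod_{i\in V}|f_i|^2$ for $V\subset[n]$.
If $|V|=q$ and $z_1,\ldots,z_q\in\R^n$, writing the $z_l$ in the basis $(x_i)$ gives
\begin{equation}\label{eq:minor} \frac{\|x_{V^c}\wedge z_1\wedge\cdots\wedge z_q\|^2}{W(V)}=\Bigl(\det\bigl(\langle\theta_i,z_l\rangle\bigr)_{i\in V,\,l\ls q}\Bigr)^2.\end{equation}
For $0\ls q\ls n$ let $M_q$ be the maximum of this quantity over $|V|=q$ and $z_1,\ldots,z_q\in G_m$, so that $M_0=1$.
By convexity in each $z_l$, the maximum is attained with all $z_l$ among the vectors $\pm g_j$.
Set
$$ a_q=\frac{M_q}{100^q\,q!}. $$

Let $q<r$ and take $V,z_1,\ldots,z_q$ attaining $M_q$.
Since $q<n/2$, some $i\notin V$ has $|f_i|\ls2S/n$.
Adding $i$ to $V$ and taking $z_{q+1}=x_i$ leaves the numerator in~\eqref{eq:minor} unchanged and multiplies the denominator by $|f_i|^2$.
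Thus $M_{q+1}\gr n^2M_q/(4S^2)\gr100rM_q$, and $a_0\ls a_1\ls\cdots\ls a_r$.
Consequently there is an $h\gr r$ with $a_h=\max_qa_q>0$.

Take $J$ with $|J|=h$ and signed generators $(y_i)_{i\in J}$ attaining $M_h$.
For $i\notin J$ let $y_i=x_i+\xi_i$ be the random averages from the proof of Proposition~\ref{prop:dual}.
Every outcome is again admissible, and $\E y_{[n]}=\pm x_{J^c}\wedge y_J$.
Jensen's inequality, \eqref{eq:wedge} and~\eqref{eq:orthogonal} give
\begin{equation}\label{eq:chain} W(J)M_h\ls\E\|y_{[n]}\|^2\ls(4h)^h\sum_{I\subset J^c}\E\|x_{(I\cup J)^c}\wedge\xi_I\|^2.\end{equation}

Fix $I\subset J^c$ and let $q=|I|$.
For every linear map $A$ into a Euclidean space one has $\E|A\xi_i|^2\ls\E|AZ_i|^2/s_i$.
Applying this to one factor at a time, with the $Z_i$ independent, gives
$$ \E\|x_{(I\cup J)^c}\wedge\xi_I\|^2\ls\E\|x_{(I\cup J)^c}\wedge Z_I\|^2\,\prod_{i\in I}\frac1{s_i}. $$
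For each outcome the exterior product on the right has $n-h$ factors.
Choose orthonormal vectors $u_1,\ldots,u_h$ orthogonal to all of them.
Appending these does not change the norm, and~\eqref{eq:minor} then applies with $V=I\cup J$.
Take the Laplace expansion of the resulting determinant along the $h$ columns belonging to the $u_l$.
It has at most $2^{h+q}$ terms.
In each term the minor formed from the $u_l$ has rows of length at most one, hence modulus at most one, and the complementary minor has modulus at most $\sqrt{M_q}$.
Therefore
$$ \|x_{(I\cup J)^c}\wedge Z_I\|^2\ls4^{h+q}M_q\,W(J)\prod_{i\in I}|f_i|^2. $$

By~\eqref{eq:sizes}, $\sum_{|I|=q}\prod_{i\in I}(|f_i|^2/s_i)\ls(S^2/N)^q/q!\ls800^{-q}/q!$.
Substituting into~\eqref{eq:chain} yields
$$ M_h\ls(16h)^h\sum_{q=0}^{n-h}\frac{M_q}{200^q\,q!}=(16h)^h\sum_{q=0}^{n-h}2^{-q}a_q\ls2(16h)^ha_h. $$
But $M_h=100^hh!\,a_h\gr(100h/e)^ha_h$, and $100/e>32$.
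This is a contradiction.
\end{proof}

For the upper bound, a family of vertices is completed to a basis by orthogonal vectors, in the spirit of~\cite{BourgainSzarek88}.
One further published estimate is needed~\cite[Theorem~II.13]{DavidsonSzarek01}: if $p\ls n$ and $u>0$, the smallest singular value of an $n\times p$ standard Gaussian matrix is at least $\sqrt n-\sqrt p-u$ with probability at least $1-e^{-u^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $L=\ln n$ and $r=\lceil n^{2/3}L^{1/3}\rceil$.
Then $n^2/r\approx N\approx n^{4/3}L^{-1/3}$.
For large $n$ one has $r\ls n/2$ and $N\gr n$, and~\eqref{eq:failure} remains valid.
Lemma~\ref{lem:reduction} and Propositions~\ref{prop:wedge} and~\ref{prop:sharp} give the lower bound with probability at least $1-e^{-n/3}$.

Each assertion in the rest of the proof holds with probability $1-o(1/n)$.
Put $t=\sqrt L/2$.
For a fixed unit vector $\theta$ one has $\Pp\{|\langle\theta,g_1\rangle|>2t\}\gr1/n$, so $\max_j|\langle\theta,g_j\rangle|\ls2t$ with probability at most $e^{-n^2}$.
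A union bound over a $1/n$-net, together with $\max_j|g_j|\ls2\sqrt n$, shows that $\max_j|\langle\theta,g_j\rangle|\gr t$ on the whole sphere.
Thus $tB_2^n\subset G_m$.

Let $T$ have columns $g_1,\ldots,g_{n-r},tu_1,\ldots,tu_r$, where $(u_l)$ is an orthonormal basis of $\{g_1,\ldots,g_{n-r}\}^\perp$ chosen as a measurable function of these vectors.
Then $TB_1^n\subset G_m$.
For this basis $|f_i|=1/t$ when $i>n-r$, while $|f_i|^{-2}$ has law $\chi^2_{r+1}$ when $i\ls n-r$.
By concentration $|f_i|\ls2/\sqrt r$ for all $i\ls n-r$, and so
$$ S\ls\frac{2n}{\sqrt r}+\frac rt\ls Cn^{2/3}L^{-1/6}. $$
Since $\sqrt n-\sqrt{n-r}\gr n^{1/6}/2$ and $t\gr1$, all singular values of $T$ are at least one.
Hence $x\mapsto\|T^{-1}x\|_1$ is $\sqrt n$-Lipschitz, and its Gaussian mean is at most $S$.
The vectors $g_j$ with $j>n-r$ are independent of $T$, so concentration and a union bound give $\|T^{-1}g_j\|_1\ls S+4\sqrt{nL}$ for all of them, except with conditional probability at most $mn^{-8}$.
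For $j\ls n-r$ this norm equals one.
Therefore $G_m\subset Cn^{2/3}L^{-1/6}\,TB_1^n$, which proves the upper bound.
\end{proof}

A factor $(\ln n)^{1/6}$ still separates this lower bound for $R_\infty(n)$ from the upper bound of~\cite{FNY26}.
By Theorem~\ref{thm:sharp}, a typical Gaussian polytope with $n^3$ generators cannot close that gap.

\footnotesize
\bigskip

\noindent{\bf Keywords:} Banach--Mazur distance; Gaussian polytopes; Cross-polytope; Empirical method; Random determinants.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B07, 60D05.

\end{document}
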